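# ON BAYES ESTIMATES OF LOCATION UNDER CONTINUOUS SYMMETRY

Claude

*Autonomous unpublished manuscript*

Suppose location in $\mathbb R^d$ is estimated from a Dirichlet prior with Cauchy or Student base, symmetrized by a closed group of orthogonal matrices. The Bayes estimate is consistent at every invariant error density satisfying a logarithmic moment condition if and only if no nonzero vector has a finite orbit. In the consistent case, if the density is bounded with compact support and the group contains $-I$, the usual normal approximation to the posterior fails exactly when the largest orbits have codimension four.

*Key words and phrases.* Bayes estimates, consistency, Dirichlet invariant process, subharmonic functions.

**1. Introduction.** A point $\theta\in\mathbb R^d$ is measured repeatedly, so that

$$X_i=\theta+\varepsilon_i, \tag{1.1}$$

with independent errors from an unknown distribution $F$. For $d=1$, Diaconis and Freedman (1986) gave $F$ a Dirichlet prior with Cauchy base, symmetrized under $x\to-x$ to make $\theta$ identifiable. They found a smooth symmetric error density for which, when $\theta=0$, the posterior keeps moving between two wrong values $\pm\gamma$.

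What happens in the plane, if the errors are circularly symmetric? The counterexample has nearly all its mass at two distant points, so one expects a distant ring of mass to send the posterior around a circle of wrong values. Indeed, for every $N$ the posterior can be made to visit the vertices of a regular $N$-gon. But the circle turns out to be impossible, and the Bayes estimate is consistent. We will determine exactly which symmetries have this effect.

Let $\mathscr G$ be a closed subgroup of the orthogonal group $O(d)$. For a probability $Q$ on $\mathbb R^d$, let $\overline Q$ be its average over $\mathscr G$ with respect to Haar probability. Under the prior, $\theta$ has a continuous positive density $f$ with finite mean. Independently, $F=\overline Q$, where $Q$ is Dirichlet with parameter measure $\alpha(dx)=\|\alpha\|g(x)\,dx$. For finite $\mathscr G$, this is the invariant process of Dalal (1979). The base density has the form

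$$g(x)=g(0)e^{-M(x)},\qquad M(x)=m(|x|).$$

Call it *regular* if $m$ is nondecreasing and $\nabla M$ extends to a bounded holomorphic function on some tube $\{z\in\mathbb C^d:|\operatorname{Im}z|<\delta\}$. The main example is the *Student* base,

$$m(r)=p\log(1+r^2/\sigma^2),\qquad p>d/2,\quad\sigma>0, \tag{1.2}$$

which is Cauchy when $p=(d+1)/2$.

Without loss of generality the true $\theta$ is 0, so the $X_i$ are independent draws from an error density $h$. Call $h$ *invariant* if $h(ux)=h(x)$ for $u\in\mathscr G$, and *tame* if

$$\int(M+\log^+h)^2\,h\,dx<\infty. \tag{1.3}$$

With a Student base, any bounded density with a moment of some positive order is tame. Write $\pi_n$ for the posterior given $X_1,\dots,X_n$, and $\hat\theta_n$ for the posterior mean of $\theta$. As shown in Section 2, the choice of version does not matter.

THEOREM 1. *Let the base be Student.*

(a) *Suppose every nonzero vector has an infinite orbit under $\mathscr G$. If $h$ is tame and invariant, then almost surely the posterior law of $(\theta,F)$ converges weakly to point mass at $(0,h\,dx)$, and $\hat\theta_n\to0$.*

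(b) *Suppose some nonzero vector has a finite orbit. There is an invariant, compactly supported $C^\infty$ density $h$ and an $\eta>0$ such that almost surely $\pi_n\{|\theta|<\eta\}\to0$ and $\limsup|\hat\theta_n|\ge\eta$.*

Thus spherical symmetry gives consistency in every dimension but one. In $\mathbb C^k$, invariance under the one-parameter group $x\to e^{it}x$ is enough. Every finite group fails, and so does the infinite symmetry group of a cylinder in $\mathbb R^3$.

Part (a) comes from a fact which does not mention symmetry: the posterior can only move among finitely many places.

THEOREM 2. *Let the base be Student, let $\mathscr G$ be arbitrary, and let $h$ be any tame density. There is a finite set $\Gamma$, depending only on $g$ and $h$, such that almost surely:*

(i) *$\pi_n\{\theta\in U\}\to1$ for every neighborhood $U$ of $\Gamma$;*

(ii) *for each $\gamma\in\Gamma$, there is a subsequence along which the posterior law of $\theta$ tends to point mass at $\gamma$ and $\hat\theta_n\to\gamma$.*

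In fact, $\Gamma$ is the set of global minima of

$$H(\theta)=\int M(x-\theta)h(x)\,dx. \tag{1.4}$$

For other bases $\Gamma$ can be a continuum. Its possible dimension is decided by how quickly $m'$ descends.

THEOREM 3. *Let the base be regular and $\mathscr G$ arbitrary. For tame $h$, the set $\Gamma$ of global minima of $H$ is a compact real analytic set, and* (i)–(ii) *hold almost surely. Fix $j$ with $1\le j\le d-1$.*

(a) *If $r^jm'(r)$ is nondecreasing, then $\dim\Gamma<j$ for every tame $h$.*

(b) *If not, there is a compactly supported $C^\infty$ density $h$ for which $\Gamma$ is a union of $j$-dimensional spheres.*

*When $\mathscr G=O(d)$ and $d\ge2$, the posterior is consistent at all tame invariant densities if and only if $-\log g$ is subharmonic.*

For instance, adding a large multiple of $1-e^{-r^2}$ to (1.2) gives a regular base for which the posterior can travel over a whole sphere.

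Return to the consistent case. Let $d-q$ be the largest dimension of an orbit of $\mathscr G$. So $q=1$ for spherical symmetry, and $q=d$ for finite groups. Put $J=\nabla^2H(0)$ and $\Sigma=\operatorname{cov}\nabla M(X_1)$. When $J$ is invertible, put

$$Z_n=J^{-1}n^{-1/2}\sum_{i=1}^n\nabla M(X_i).$$

THEOREM 4. *Let the base be regular, and let $h$ be invariant, bounded and compactly supported. Suppose $\Gamma=\{0\}$ and $J$ is positive definite. Both conditions are automatic in the setting of Theorem* 1(a).

(a) *If $q\ne4$, then for each continuous $\psi$ of at most linear growth,*

$$\int\psi(\sqrt n\,\theta-Z_n)\,\pi_n(d\theta)\to\int\psi\,dN(0,J^{-1})\quad\text{in probability}. \tag{1.5}$$

*In particular, $\sqrt n\,\hat\theta_n$ converges in law to $N(0,J^{-1}\Sigma J^{-1})$.*

(b) *If $q=4$ and $-I\in\mathscr G$, then* (1.5) *fails for some bounded continuous $\psi$. Indeed, for some $\eta>0$,*

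$$\liminf_{n\to\infty}P\big[\pi_n\{|\theta|\le\eta/\sqrt n\}\le1/n\big]>0.$$

Examples of (b) are $\{\pm I\}$ in $\mathbb R^4$, and separate rotations of the four coordinates of $\mathbb C^4$. The number four arises as follows. The posterior has singular mass at those $\theta$ for which two residuals lie on the same orbit. There are about $n^2$ pairs, and each has chance of order $n^{-q/2}$ of being tied near the true $\theta$. So the ties average out when $q<4$, and are absent when $q>4$.

The closest earlier work is Diaconis and Freedman (1986), which treats the two subgroups of $O(1)$; see Doss (1985) for related results on the median. The function $H$, the construction for Theorem 1(b), and the use of the Hewitt–Savage law are adapted from the 1986 paper. The remedies mentioned there are a convex $M$ or a unimodal $h$. Later authors obtain consistency by changing to a prior on densities: see Ghosal, Ghosh and Ramamoorthi (1999) and Chae, Kim and Kleijn (2019). Hosseini and Zarepour (2018) study the spherically invariant Dirichlet process with known center. For dominated parametric models, concentration on $\Gamma$ is due to Berk (1966), and a normal limit like (1.5) is in Kleijn and van der Vaart (2012). Those results do not cover the singular part of our posterior.

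The points of $\Gamma$ are $M$-functionals. The uniqueness theorems we know for nonconvex $M$ assume unimodality or adjust the scale to the data: see Freedman and Diaconis (1982), Kent and Tyler (1991), Mizera (1994), and Tatsuoka and Tyler (2000). Neither is done here. Our tool is the Morse theory of functions subharmonic on planes, which goes back to Sha (1986) and Wu (1987). Harvey and Lawson (2013) discuss these functions, and record that $\log|x|$ is one of them.

Section 2 proves (i)–(ii). Section 3 proves Theorems 1–3, and Section 4 proves Theorem 4.

**2. The posterior.** In this section $g$ is regular and $h$ is tame. Regularity implies that $M$ is real analytic, with all derivatives of positive order bounded. Put $K=\sup|\nabla M|$. Also $m(0)=0$, and $m(r)\to\infty$ because $g$ is integrable. The symbols $P$ and $E$ without subscripts refer to sampling from $h$, and $B_r$ is the closed ball of radius $r$ about 0.

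The singular part of the posterior is hard to compute for a general group. We will bound its expectation instead.

Let $\mathscr P$ be a partition of $\{1,\dots,n\}$. Call the least index in each block a *leader* and the others *followers*. Write $l(j)$ for the leader of $j$, and $t(\mathscr P)$ for the number of followers. Define a law $P_{\mathscr P}$ for $(\theta,x)=(\theta,x_1,\dots,x_n)$ as follows. Choose independently $\theta$ from $f$, a residual $x_i-\theta$ from $g$ for each leader $i$, and a Haar element $u_j\in\mathscr G$ for each follower $j$. Then set

$$x_j=\theta+u_j(x_{l(j)}-\theta). \tag{2.1}$$

LEMMA 2.1. *Under the prior, the joint law of $\theta$ and $X_1,\dots,X_n$ is proportional to $\sum_{\mathscr P}w_{\mathscr P}P_{\mathscr P}$, where*

$$w_{\mathscr P}=\|\alpha\|^{-t(\mathscr P)}\prod_{A\in\mathscr P}(|A|-1)!.$$

PROOF. Represent $\varepsilon_i$ as $v_iY_i$, with the $Y_i$ sampled from $Q$ and the $v_i$ independent Haar elements. By the urn scheme of Blackwell and MacQueen (1973), the ties among the $Y_i$ form the partition $\mathscr P$ with probability proportional to $w_{\mathscr P}$. Given the partition, the distinct values are independent with density $g$. Since $g$ is radial, the leaders' errors also have density $g$. Take $u_j=v_jv_{l(j)}^{-1}$. □

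Discard the part of $P_{\mathscr P}$ lying over a Lebesgue null set which carries the singular part of its $x$-marginal. What remains can be written $\nu_{\mathscr P}(x,d\theta)\,dx$. The partition into singletons has weight 1 and gives $f(\theta)L_n(\theta)\,d\theta$, where $L_n(\theta)=\prod_ig(x_i-\theta)$. This is positive, so the prior law of the data dominates Lebesgue measure. Hence every version of the posterior satisfies, for Lebesgue almost all data,

$$\pi_n(d\theta)=\frac{\nu_n(d\theta)}{\|\nu_n\|},\qquad \nu_n=\sum_{\mathscr P}w_{\mathscr P}\nu_{\mathscr P}\ \ge\ fL_n\,d\theta. \tag{2.2}$$

By construction, for measurable $\phi\ge0$,

$$E\int\phi(X,\theta)\,\nu_{\mathscr P}(X,d\theta)\le\int\phi(x,\theta)\prod_{i=1}^nh(x_i)\,dP_{\mathscr P}. \tag{2.3}$$

Let $\mathfrak g$ be the Lie algebra of $\mathscr G$. For $\omega=(y_1,\dots,y_t,u_1,\dots,u_t)\in\mathbb R^{dt}\times\mathscr G^t$, define a linear map from $\mathbb R^d\times\mathfrak g^t$ to $\mathbb R^{dt}$ by

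$$D_\omega(b,A_1,\dots,A_t)=\big((I-u_k)b+u_kA_ky_k\big)_{k\le t}. \tag{2.4}$$

Let $\tau$ be the largest $t$ for which some $D_\omega$ is onto, with $\tau=0$ if there is none.

LEMMA 2.2. *We have $\tau\le d$, and $\nu_{\mathscr P}=0$ whenever $t(\mathscr P)>\tau$.*

PROOF. The space $\mathfrak gy$ is tangent to the orbit of $y$, so it has dimension at most $d-1$. If $D_\omega$ is onto, then $dt\le d+t(d-1)$, that is, $t\le d$.

Under $P_{\mathscr P}$, the point $x$ is a smooth function of $\theta$, the leaders' $x_i$, and the $u_j$. By (2.1), its differential is onto exactly when $D_\omega$ is onto, where $\omega$ lists $x_{l(j)}-\theta$ and $u_j$ for the followers $j$. If $t(\mathscr P)>\tau$ this never happens, and the range is null by Sard's theorem. □

Now allow up to $d$ factors of the likelihood to be replaced by the true density:

$$L_n^*(\theta)=\max_{|A|\le d}\ \prod_{i\in A}h(X_i)\prod_{i\notin A}g(X_i-\theta).$$

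LEMMA 2.3. *Almost surely, for all large $n$,*

$$\int\frac{1+|\theta|}{L_n^*(\theta)}\,\nu_n(d\theta)\le n^{2d+2}.$$

PROOF. Fix $\mathscr P$ with $t(\mathscr P)\le d$. Taking $A$ to be the set of followers shows that

$$\frac{\prod_ih(x_i)}{L_n^*(\theta)}\le\prod_{i\text{ a leader}}\frac{h(x_i)}{g(x_i-\theta)}.$$

Given $\theta$, the right side has $P_{\mathscr P}$-expectation 1. By (2.3), the term for $\mathscr P$ has expectation at most $w_{\mathscr P}\int(1+|\theta|)f\,d\theta$. At most $2d$ indices lie in blocks which are not singletons. So there are $O(n^{2d})$ such partitions, with bounded weights. Apply Markov's inequality and the Borel–Cantelli lemma. □

The function $H$ is real analytic, because $\nabla H$ extends holomorphically to the tube. It tends to infinity by Fatou's lemma. So $\Gamma$ is a nonempty compact real analytic set. Choose $r$ with $P\{|X_1|\le r\}>\frac12$, and then $R>r+1$ with $m(R-r)\ge2H(0)+6$. For $|\theta|\ge R$ we have $H(\theta)\ge H(0)+3$, so $\Gamma$ is interior to $B_R$. Write

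$$S_n(\theta)=\sum_{i=1}^nM(X_i-\theta)=nH(\theta)+\sqrt n\,G_n(\theta),$$

$$\xi_n=\max_{i\le n}\log^+\frac{h(X_i)}{g(X_i)},\qquad b_n=d\xi_n+(3d+3)\log n.$$

By (1.3), $b_n=o(\sqrt n)$ almost surely.

LEMMA 2.4. *Almost surely, for all large $n$:*

(a) $\pi_n(A)\le\exp\{b_n-\inf_AS_n+\min_{B_R}S_n\}$ *for all Borel* $A\subset B_R$;

(b) $\int_{|\theta|>R}(1+|\theta|)\,\pi_n(d\theta)\le e^{-n}$.

PROOF. The function $S_n$ has Lipschitz constant $nK$. Integrate the lower bound in (2.2) over a ball of radius $1/n$ about a minimizer of $S_n$ in $B_R$:

$$\|\nu_n\|\ge\text{const}\cdot n^{-d}g(0)^n\exp\{-\min\nolimits_{B_R}S_n\}.$$

For $\theta\in B_R$ we have $h(X_i)\le e^{\xi_n+KR}g(X_i-\theta)$, so $L_n^*\le e^{d(\xi_n+KR)}L_n$. Now (a) follows from Lemma 2.3.

Eventually more than $d+n/2$ observations lie in $B_r$. Since $h(X_i)\le e^{\xi_n}g(0)$, for $|\theta|>R$,

$$L_n^*(\theta)\le g(0)^n\exp\{d\xi_n-\tfrac12nm(R-r)\}.$$

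Also $\min_{B_R}S_n\le S_n(0)\le n(H(0)+1)$ eventually. So the integral in (b) is at most $\exp\{b_n-2n\}$. □

A square integrable class which is uniformly Lipschitz in a bounded Euclidean parameter obeys the uniform central limit theorem (van der Vaart, 1998, Example 19.7). Thus $G_n$ converges in law in $C(B_R)$ to a centered Gaussian process $G_\infty$. Likewise $\sup_{B_R}|\nabla G_n|$ is bounded in probability.

LEMMA 2.5. *The restriction of $G_\infty$ to $\Gamma$ has full support in $C(\Gamma)$.*

PROOF. The support of a centered Gaussian law on a separable Banach space is the intersection of the kernels of the continuous linear functionals with variance zero. So let $\rho$ be a finite signed measure on $\Gamma$ with $\operatorname{var}\int G_\infty\,d\rho=0$. We must show that $\rho=0$.

The variance equals that of $(M*\rho)(X_1)$. Thus the analytic function $M*\rho$ is constant on a set of positive measure, and hence everywhere. Taking Fourier transforms of tempered distributions, $\hat\rho\,\hat M$ vanishes off the origin.

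Suppose $\rho\ne0$. Since $\hat\rho$ is entire, there is a unit vector $e$ and a $\delta>0$ with $\hat\rho(se)\ne0$ for $0<s<\delta$. Then $\hat M$ vanishes near these points. Being $O(d)$-invariant, it vanishes on $\{0<|z|<\delta\}$. Take a radial Schwartz function $\phi$ with integral 1 whose transform is supported in $\{|z|<\delta\}$. The transform of $M*\phi$ is supported at 0, so $M*\phi$ is a polynomial. It is Lipschitz and even, and therefore constant. But $|M-M*\phi|\le K\int|x||\phi(x)|\,dx$, while $M$ is unbounded. □

PROPOSITION 2.1. *Assertions* (i) *and* (ii) *of Theorem* 2 *hold almost surely for the set $\Gamma$ of global minima of $H$.*

PROOF. By the strong law and the Lipschitz bound, $S_n/n\to H$ uniformly on $B_R$. So (i) follows from Lemma 2.4.

Fix $\gamma\in\Gamma$ and $\eta>0$. We claim that almost surely

$$\limsup_n\pi_n\{|\theta-\gamma|<\eta\}=1. \tag{2.5}$$

Let $\Gamma'=\{\theta\in\Gamma:|\theta-\gamma|\ge\eta\}$. If $\Gamma'$ is empty, use (i). Otherwise, by Lemma 2.5 and continuity, there is a closed neighborhood $A\subset B_R$ of $\Gamma'$ and a $\delta>0$ such that $\min_AG_\infty>G_\infty(\gamma)+\delta$ with positive probability. Hence the probabilities of the events

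$$\min\nolimits_AG_n>G_n(\gamma)+\delta$$

have a positive lower limit. By the Hewitt–Savage law, almost surely infinitely many of these events occur. At such times $\inf_AS_n\ge S_n(\gamma)+\delta\sqrt n$, so $\pi_n(A)\to0$ along them by Lemma 2.4(a). Together with (i), this proves (2.5).

Apply (2.5) to a countable dense set of $\gamma$ and all rational $\eta$. This gives the subsequences in (ii), simultaneously for all $\gamma\in\Gamma$. The posterior means converge along them by Lemma 2.4(b). □

**3. The limit set.** The idea of Theorem 2 can be put informally. If the compact analytic set $\Gamma$ were infinite, it would contain a closed curve, because analytic curves have no ends. Span this curve by a soap film. For a Student base, $H$ is strictly subharmonic on the film. So it is smaller inside than on the boundary, where it is already minimal. The proof below uses Morse theory in place of the film.

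LEMMA 3.1. *Let $1\le j\le d-1$, and suppose $r^jm'(r)$ is nondecreasing. Then $\nabla^2H(\theta)$ has nonnegative trace on every subspace of dimension $j+1$. For a Student base and $j=1$, the hypothesis holds and these traces are strictly positive.*

PROOF. At $|x|=r>0$, the matrix $\nabla^2M$ has eigenvalue $m''$ in the direction of $x$, and $m'/r\ge0$ in the orthogonal directions. Let $c\in[0,1]$ be the squared length of the projection of $x/r$ on the subspace. The trace is

$$c\,(m''+jm'/r)+(1-c)(j+1)\,m'/r\ge0.$$

Integrate against $h$. For (1.2), both $m'/r=2p/(\sigma^2+r^2)$ and $m''+m'/r=4p\sigma^2/(\sigma^2+r^2)^2$ are positive. □

Write $\mathscr H_k$ for homology with coefficients mod 2. Three published facts will be used.

1. A compact real analytic subset of $\mathbb R^d$ is homeomorphic to a finite simplicial complex (Łojasiewicz, 1964). It is therefore a retract of some open neighborhood.
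2. If such a set has dimension $k$, its group $\mathscr H_k$ is nonzero, since it contains the fundamental class (Borel and Haefliger, 1961).
3. Let a smooth function have compact sublevel sets and only nondegenerate critical points, all of index at most $j$. If $W\subset W'$ are sublevel sets at regular values, then $W'$ is obtained from $W$, up to homotopy, by attaching cells of dimension at most $j$. In particular $\mathscr H_i(W',W)=0$ for $i>j$ (Milnor, 1963, Section 3).

PROPOSITION 3.1. *Let $1\le j\le d-1$. Let $H$ be any real analytic function on $\mathbb R^d$ which tends to infinity, and whose Hessian has nonnegative trace on all subspaces of dimension $j+1$. Then its set $\Gamma$ of global minima has dimension less than $j$.*

PROOF. Suppose $k=\dim\Gamma\ge j$, and take a nonzero class $z\in\mathscr H_k(\Gamma)$. Let $U$ be a neighborhood which retracts onto $\Gamma$. Choose $c>\min H$ with $\{H\le c\}\subset U$, and put

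$$H^*(\theta)=H(\theta)+\delta|\theta-e|^2,$$

where $\delta>0$ is so small that $H^*<c$ on $\Gamma$ for every $e\in B_1$. By Sard's theorem, choose $e\in B_1$ so that $2\delta e$ is a regular value of $\theta\to\nabla H(\theta)+2\delta\theta$. Then all critical points of $H^*$ are nondegenerate. The Hessian of $H^*$ has strictly positive trace on each subspace of dimension $j+1$, so every index is at most $j$.

Let $W$ be the sublevel set of $H^*$ at a regular value between $\max_\Gamma H^*$ and $c$. Since $H^*\ge H$, we have $\Gamma\subset W\subset U$. Thus $W$ retracts onto $\Gamma$, and $z$ is nonzero in $\mathscr H_k(W)$.

Let $W'$ be a sublevel set at a regular value, so large that it contains a ball containing $W$. Since $k+1>j$, fact 3 gives $\mathscr H_{k+1}(W',W)=0$. By the exact sequence of the pair, $\mathscr H_k(W)\to\mathscr H_k(W')$ is injective. But this map factors through the homology of the ball, which is zero because $k\ge1$. This is a contradiction. □

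LEMMA 3.2. *If $h$ is tame and invariant, and $\Gamma=\{0\}$, the conclusions of Theorem* 1(a) *hold.*

PROOF. Proposition 2.1 and Lemma 2.4(b) deal with $\theta$ and $\hat\theta_n$. Let $\phi$ be bounded and Lipschitz, with group average $\bar\phi$. In the notation of Lemma 2.1, $\int\phi\,dF=\int\bar\phi\,dQ$ and $\bar\phi(Y_i)=\bar\phi(X_i-\theta)$. Given $\theta$ and the first $n$ pairs $(v_i,Y_i)$, the law of $Q$ is Dirichlet with parameter $\alpha+\sum\delta_{Y_i}$. The formulas for its mean and variance show that

$$\int\phi\,dF-\frac1n\sum_{i=1}^n\bar\phi(X_i-\theta)$$

has conditional mean square at most $\text{const}/n$. The same bound then holds given the data alone. The average in the display is within $\text{const}\cdot|\theta|$ of $n^{-1}\sum\bar\phi(X_i)$, which tends to $\int\bar\phi h=\int\phi h$. Let $\phi$ run through a countable class which determines weak convergence. □

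The counterexamples use one smoothing step. For a compactly supported probability $\mu$, put $H_\mu(\theta)=\int M(x-\theta)\,\mu(dx)$. Let $h$ be the convolution of $\mu$ with a radial $C^\infty$ density supported in $B_\delta$. Then $h$ has all the orthogonal symmetries of $\mu$, and

$$\sup|H-H_\mu|\le K\delta. \tag{3.1}$$

PROOF OF THEOREM 3. The first assertion was proved in Section 2. Part (a) follows from Lemma 3.1 and Proposition 3.1.

For (b), choose $r>0$ with $m''(r)+jm'(r)/r<0$. Let $T$ be a subspace of dimension $j+1$, and let $\mu$ be uniform on the sphere of radius $r$ in $T$. The Laplacian of $H_\mu$ along $T$ is negative at 0, so $H_\mu(0)>\min H_\mu$. For $\theta\perp T$,

$$H_\mu(\theta)=m\big(\sqrt{r^2+|\theta|^2}\big)\ge H_\mu(0).$$

By (3.1), for small $\delta$ the set $\Gamma$ misses $T^\perp$. It is invariant under the orthogonal group of $T$, so it is a union of $j$-spheres.

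Finally, let $\mathscr G=O(d)$ and $j=d-1$. The condition in (a) says that $M$ is subharmonic. If it holds and $h$ is invariant, $\Gamma$ is an invariant set of dimension less than $d-1$. So $\Gamma=\{0\}$ and Lemma 3.2 applies. If it fails, the density just constructed is invariant and $0\notin\Gamma$. □

PROOF OF THEOREM 2. A Student base is regular, since $\nabla M(z)=2pz/(\sigma^2+z\cdot z)$ is bounded for $|\operatorname{Im}z|<\sigma/2$. If $d\ge2$, Theorem 3(a) applies with $j=1$. So $\Gamma$ is a compact analytic set of dimension zero, and is finite. If $d=1$, use the fact that the zeros of $H'$ are isolated. □

PROOF OF THEOREM 1. For (a), the finite set $\Gamma$ is invariant, so each of its points has a finite orbit. Hence $\Gamma=\{0\}$, and Lemma 3.2 applies.

For (b), take an orbit consisting of $N$ unit vectors. Let $\mu$ be uniform on this orbit dilated by $r$. Then $H_\mu(0)=m(r)$, while $H_\mu\le(1-1/N)m(2r)$ at each atom of $\mu$. For a Student base, $m(2r)/m(r)\to1$ as $r\to\infty$. So for large $r$, the origin does not minimize $H_\mu$. By (3.1), $0\notin\Gamma$ for small $\delta$. Now use Theorem 2. □

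REMARK. The square in (1.3) is needed only for (ii). With the first power, $b_n=o(n)$, which is enough for (i) and for Theorem 1(a).

**4. The normal approximation.** We first check the assertion about the hypotheses of Theorem 4.

LEMMA 4.1. *In the setting of Theorem* 1(a), *$\Gamma=\{0\}$ and $J$ is positive definite.*

PROOF. The first claim was just proved. Necessarily $d\ge2$. By Lemma 3.1, $J$ has at most one nonpositive eigenvalue, counting multiplicity. Since $J$ commutes with $\mathscr G$, an eigenvector $e$ for such an eigenvalue would have its orbit inside $\{\pm e\}$. □

Now assume the conditions of Theorem 4. Put $s=\sqrt n\,\theta$ and $\ell_n(s)=S_n(s/\sqrt n)-S_n(0)$. Since $E\nabla M(X_1)=-\nabla H(0)=0$, the vector $Z_n$ converges in law to $N(0,J^{-1}\Sigma J^{-1})$. By Taylor's theorem, uniformly on compact sets,

$$\ell_n(s)=\tfrac12s'Js-s'JZ_n+o_P(1). \tag{4.1}$$

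There is a $\beta>0$ with $H(\theta)-H(0)\ge\beta|\theta|^2$ on $B_R$. With $\zeta_n=\sup_{B_R}|\nabla G_n|=O_P(1)$, it follows that

$$\ell_n(s)\ge\beta|s|^2-\zeta_n|s|\qquad\text{for }|s|\le R\sqrt n. \tag{4.2}$$

LEMMA 4.2. *For $0<\delta\le1$:*

(a) $\sup_yP\{\operatorname{dist}(X_1,\mathscr Gy)\le2\delta\}\le\text{const}\cdot\delta^q$;

(b) *outside an event of probability at most $\text{const}\cdot n^2\delta^q$, the measures $\nu_n$ and $fL_n\,d\theta$ agree on $B_\delta$.*

PROOF. The invariant polynomials of a compact linear group separate its orbits, and are finitely generated by the Hilbert–Weyl theorem. So the orbits are real algebraic sets of codimension at least $q$, defined by a fixed number of equations of bounded degree. Wongkew (1993) shows that, within a fixed ball, the $2\delta$-neighborhoods of such sets have volume $O(\delta^q)$, uniformly in the coefficients. Since $h$ is bounded with compact support, (a) follows.

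If $\mathscr P$ has a follower $j$, then $\nu_{\mathscr P}$ is almost surely carried by those $\theta$ for which $X_j-\theta\in\mathscr G(X_{l(j)}-\theta)$. For $\theta\in B_\delta$ this forces $\operatorname{dist}(X_j,\mathscr GX_{l(j)})\le2\delta$. Sum the bound (a) over pairs of indices. □

Put $\lambda_{\mathscr P}=\nu_{\mathscr P}/L_n$. The factors for singleton blocks cancel, so $\lambda_{\mathscr P}$ depends only on the observations in the other blocks. For $\theta\in B_R$, the ratio $h(x)/g(x-\theta)$ is bounded. Use this bound for the followers in (2.3), and integrate out the leaders:

$$E\lambda_{\mathscr P}(d\theta)\le\text{const}\cdot d\theta\quad\text{on }B_R. \tag{4.3}$$

Call $\mathscr P$ a *pairing* if it consists of $\tau$ pairs and otherwise singletons. The number $N_n$ of pairings has exact order $n^{2\tau}$, and each has weight $\|\alpha\|^{-\tau}$. Define a random measure $\Lambda_n$ by

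$$\int\phi\,d\Lambda_n=\frac{\|\alpha\|^\tau n^{d/2}}{N_n}\sum_{\mathscr P}w_{\mathscr P}\int_{B_R}\phi(\sqrt n\,\theta)\,\lambda_{\mathscr P}(d\theta).$$

On $|s|\le R\sqrt n$, the posterior law of $s$ is proportional to $e^{-\ell_n(s)}\Lambda_n(ds)$.

By Lemma 2.2, a contributing partition which is not a pairing has at most $2\tau-1$ indices outside singleton blocks. There are $O(n^{2\tau-1})$ of these. By (4.3), their total contribution to $E\Lambda_n(ds)$ is $O(1/n)\,ds$, and

$$E\Lambda_n(ds)\le\text{const}\cdot ds. \tag{4.4}$$

LEMMA 4.3. (a) *If $q\le3$, there is a constant $\kappa>0$ such that $\int\phi\,d\Lambda_n\to\kappa\int\phi\,ds$ in probability, for every continuous $\phi$ with compact support.*

(b) *If $q=4$, there is a $\delta>0$ such that $P\{\Lambda_n(B_1)\ge\delta\}\ge\delta$ for all large $n$.*

PROOF. If $\tau=0$, then $\Lambda_n(ds)=f(s/\sqrt n)\,ds$ on $|s|\le R\sqrt n$, and both claims are clear. Let $\tau\ge1$.

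*The mean.* Under a pairing, the $2\tau$ paired observations are

$$x=\Phi(\theta,\omega)=(\theta+y_k,\ \theta+u_ky_k)_{k\le\tau},$$

where the $y_k$ have density $g$ and the $u_k$ are Haar. The map $\Phi$ is a submersion exactly where $D_\omega$ is onto. Let $\Omega$ be the open set of $\omega$ for which $D_\omega$ is onto and every $y_k$ has an orbit of dimension $d-q$. The second condition holds almost everywhere. The first is the nonvanishing of an analytic function, and holds somewhere by the definition of $\tau$. So up to a null set, $\Omega$ is a nonempty union of components of $\mathbb R^{d\tau}\times\mathscr G^\tau$.

The part of $P_{\mathscr P}$ coming from $\Omega$ has an absolutely continuous $x$-marginal. By Sard's theorem, the rest has a singular one. For Borel $C\subset\Omega$, let $\lambda^C(x,d\theta)$ be the part of $\lambda_{\mathscr P}$ coming from $\omega\in C$. For this part the analogue of (2.3) is an equality, so

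$$E\lambda^C(d\theta)=f(\theta)\chi_C(\theta)\,d\theta,\qquad
\chi_C(\theta)=\int_C\prod_{k=1}^\tau\frac{h(\theta+y_k)\,h(\theta+u_ky_k)}{g(y_k)}\,dy\,du.$$

The function $\chi_C$ is continuous, because $h$ is bounded with compact support and translation is continuous in $L^1$. By invariance, $\chi_\Omega(0)$ is a positive multiple of $(\int h^2/g)^\tau$. Put $\kappa=f(0)\chi_\Omega(0)$. A suitable compact $C$ makes $\sup_{B_R}\chi_{\Omega\setminus C}$ as small as we please.

Fix a compact $C\subset\Omega$, and a continuous $\phi\ge0$ supported in $B_L$. Let

$$\Psi_n(x)=n^{d/2}\int\phi(\sqrt n\,\theta)\,\lambda^C(x,d\theta).$$

Let $\overline\Psi_n$ be the average of $\Psi_n$ over all pairings of the sample, listing the pairs in the order of their leaders. Then

$$E\overline\Psi_n=E\Psi_n\to f(0)\chi_C(0)\int\phi\,ds. \tag{4.5}$$

*A pointwise bound.* On $\mathbb R^d\times\Omega$, the map $(\theta,\omega)\to(\Phi,\theta)$ has rank $d+\tau d+\tau(d-q)$, while $\Phi$ has rank $2\tau d$. Near any point, we can therefore select $d-\tau q$ coordinates $\theta^\circ$ of $\theta$ so that $(\Phi,\theta^\circ)$ is a submersion. On a small enough neighborhood, a submersion carries a bounded density to a bounded density. Cover $B_1\times C$ by finitely many such neighborhoods, and integrate over $|\theta^\circ|\le\delta$. For $\delta\le1$ and almost all $x$ with coordinates in the support of $h$, this gives

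$$\lambda^C(x,B_\delta)\le\text{const}\cdot\delta^{d-\tau q}.$$

Take $\delta=L/\sqrt n$, and recall from the proof of Lemma 4.2 where $\lambda^C$ is carried. Writing the $k$th pair as $(x_k,x_k')$, we get for large $n$

$$\Psi_n(x)\le\text{const}\prod_{k=1}^\tau\Big[n^{q/2}\,1\{\operatorname{dist}(x_k',\mathscr Gx_k)\le2L/\sqrt n\}\Big]. \tag{4.6}$$

*The variance.* Pairings whose paired indices are disjoint give independent terms. Among ordered couples of pairings, the fraction with exactly $v\ge1$ paired indices in common is $O(n^{-v})$. For such a couple, condition on the paired observations of the first, and apply (4.6) to the second.

At most $v/2$ pairs of the second are now completely fixed, and each contributes at most $n^{q/2}$. Every other pair contains a fresh observation. Its factor has bounded conditional mean by Lemma 4.2(a), since the distance in (4.6) is symmetric in $x_k$ and $x_k'$. The factors are conditionally independent. So the expected product of the two terms is at most $\text{const}\cdot n^{qv/4}E\Psi_n$, and

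$$\operatorname{var}\overline\Psi_n\le\text{const}\sum_{v=1}^{2\tau}n^{-v(1-q/4)}. \tag{4.7}$$

If $q\le3$, this tends to 0. The difference $\int\phi\,d\Lambda_n-\overline\Psi_n$ is nonnegative, with mean at most $\text{const}\cdot(\sup_{B_R}\chi_{\Omega\setminus C}+1/n)$, where the constant does not depend on $C$. Let $C$ exhaust $\Omega$ to get (a).

If $q=4$, take a nonzero $\phi\le1$ supported in $B_1$, and $C$ with $\chi_C(0)>0$. By (4.5) and (4.7), the mean of $\overline\Psi_n$ has a positive limit and its variance is bounded. Since $\Lambda_n(B_1)\ge\overline\Psi_n$, the Paley–Zygmund inequality gives (b). □

PROOF OF THEOREM 4. By Lemma 2.4(b), the region $|\theta|>R$ can be ignored.

Suppose $q\le3$. We claim that in probability

$$\int\psi(s-Z_n)e^{-\ell_n(s)}\Lambda_n(ds)-\kappa\int\psi(s-Z_n)e^{-s'Js/2+s'JZ_n}\,ds\to0. \tag{4.8}$$

By tightness, it is enough to work where $|Z_n|$ and $\zeta_n$ are below a fixed constant. There, (4.2) and (4.4) show that $\{|s|>L\}$ contributes arbitrarily little in expectation to the first integral when $L$ is large, uniformly in $n$. The same is clear for the second. So insert a continuous cutoff with compact support, and use (4.1). As $Z_n$ ranges over a ball, the resulting integrands form a compact set in the uniform norm. By (4.4) and a finite net, the convergence in Lemma 4.3(a) is uniform over this set. That proves (4.8). Dividing by the case $\psi=1$ gives (1.5).

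Suppose $q\ge5$. Here $h/g$ is bounded, so $b_n=O(\log n)$. By Lemma 2.4 and (4.2), with probability tending to 1,

$$\pi_n\{|s|>\log n\}\le\exp\{-\tfrac14\beta(\log n)^2\}.$$

This is negligible even after multiplication by $\sqrt n$. By Lemma 4.2(b), with probability tending to 1, the posterior on $\{|s|\le\log n\}$ is proportional to $e^{-\ell_n(s)}f(s/\sqrt n)\,ds$. The argument for (4.8) applies with $f(s/\sqrt n)\,ds$ on this ball in place of $\Lambda_n$, and gives (1.5).

In both cases, taking $\psi$ to be the coordinate functions shows that $\sqrt n\,\hat\theta_n-Z_n\to0$ in probability. This completes (a).

Finally, suppose $q=4$ and $-I\in\mathscr G$. Taking $u_1=-I$ in (2.4) shows that $\tau\ge1$. Let $\delta$ be as in Lemma 4.3(b). By Lemma 4.2(b), outside an event of probability at most $\text{const}\cdot\eta^4$, only the partition into singletons contributes to $\Lambda_n(B_\eta)$. In that case $\Lambda_n(B_\eta)=O(1/N_n)=O(n^{-2})$. Choose $\eta<1$ so that the exceptional probability is below $\delta/2$. For large $n$, with probability at least $\delta/2$,

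$$\pi_n\{|s|\le\eta\}\le\exp\{2\sup\nolimits_{B_1}|\ell_n|\}\,\frac{\Lambda_n(B_\eta)}{\Lambda_n(B_1)}\le\text{const}\cdot n^{-2}\exp\{2\sup\nolimits_{B_1}|\ell_n|\}.$$

The exponential is bounded in probability by (4.1). This proves the displayed assertion in (b).

Suppose (1.5) held for all bounded continuous $\psi$. Cover $B_L$ by finitely many open balls of radius $\eta/2$. With probability tending to 1, the posterior law of $s-Z_n$ would give each of them at least a fixed positive mass. When $|Z_n|\le L$, the ball of radius $\eta$ about $-Z_n$ contains one of them. Since $Z_n$ is tight, for large $L$ this contradicts the assertion just proved. □

REMARK. We have not identified the limit of the posterior when $q=4$. When $q\ne4$, the posterior covariance $J^{-1}$ generally differs from the sampling covariance $J^{-1}\Sigma J^{-1}$, so credible sets need not have their nominal coverage.
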